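\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\Pairs}{\mathrm{Pairs}}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}{Condition}

\title{Identifying Topic Models Under Expansion\\
Takes $\Theta(\log n)$ Random Bits per Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

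\begin{document}
\maketitle

\begin{abstract}
Anandkumar, Hsu, Javanmard and Kakade showed that a topic model is identifiable
from second moments if its topic-word graph expands additively and its nonzero
weights are generic. We determine how much genericity is needed. Suppose that the
weights are independent and that none takes any one value with probability above
$p$. On every expanding graph with $n$ words, identifiability then fails with
probability at most $n^{23}p$. On some expanding graphs it fails with probability
$\Omega(\min\{1,n^4p\})$. Hence $\Theta(\log n)$ random bits per weight are
necessary and sufficient, where the standard argument requires up to $\Theta(n)$.
The genericity condition used in the original proof does require $\Theta(n)$ bits,
and so does the corresponding statement over finite fields. Our proof avoids that
condition and uses the order of the real line.
\end{abstract}

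\section{Introduction}

Identifiability theorems for sparse latent variable models usually have two
hypotheses. The first is combinatorial and concerns the graph that joins hidden
variables to observed ones. The second asks the edge weights to be generic. It is
justified by the observation that weights drawn from a continuous distribution
satisfy it almost surely. This says nothing about weights that are counts, or that
are specified to finitely many digits. The exceptional set can be a union of
exponentially many hypersurfaces, and such a set could cover most of a very fine
grid.

The question is particularly sharp for the theorem of Anandkumar, Hsu, Javanmard
and Kakade~\cite{AHJK}, whose combinatorial hypothesis leaves no slack. Let
$A\in\R^{n\times k}$ be a topic-word matrix in which every topic uses at most
$d_{\max}$ words. Assume that every set $S$ of two or more topics uses at least
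$|S|+d_{\max}$ words. For generic weights, a combination involving all the topics
in $S$ can cancel at most $|S|-1$ words. The topics are therefore the sparsest
vectors in the column span of $A$, which is determined by the second moments. A
single extra cancellation, for a single set $S$, can destroy this conclusion.

The standard way to exclude such cancellations is to apply the Schwartz--Zippel
lemma~\cite{Schwartz,Zippel} to each possible support of a spurious topic. This
requires the weights to range over about $k\binom{n}{d_{\max}}$ values. When
$d_{\max}$ is proportional to $n$, as for the random graphs of constant density
considered in~\cite{AHJK}, that number is exponential in $n$. We show that
polynomially many values always suffice, whatever those values are, and that
polynomially many are sometimes needed.

\subsection{Summary of contributions}

Call the weights \emph{$p$-generic} if they are independent and none of them takes
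any one value with probability above $p$. We regard $\log_2(1/p)$ as the number of
random bits per weight.

\paragraph{Logarithmically many bits suffice.}
On every expanding graph, $p$-generic weights give an identifiable model with
probability at least $1-n^{23}p$ (Theorem~\ref{thm:main}). Nothing else is assumed
about their distributions. In particular, every expanding graph carries an
identifiable model with positive integer weights of size at most $2n^{23}$. The
result extends to the Bayesian networks and hierarchical models of~\cite{AHJK}. It
also shows that a random real filling of any feasible zero pattern, from any
alphabet of large enough polynomial size, generates a maximum distance separable
(MDS) code with high probability.

\paragraph{Logarithmically many bits are necessary.}
Theorem~\ref{thm:lower} gives three examples. In each there is a second expanding
model with the same maximum degree and the same column span. In the first, this
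happens with probability $\Omega(\min\{1,n^4p\})$. In the second, it happens for
\emph{every} choice of weights with fewer than $\sqrt k$ distinct values. In the
third, it happens with high probability when $1/p=o(n)$, both models are
nonnegative, and they generate the same distribution of documents of every length.

\paragraph{Two routes that require linearly many bits.}
The proof in~\cite{AHJK} passes through a condition called parameter genericity.
This condition can fail with probability $2/3$ even for $p=2^{-n/4}$
(Theorem~\ref{thm:generic}). Thus the hypothesis of that proof costs exponentially
more bits than its conclusion. In addition, our upper bound is false over all
finite fields of size up to $2^{n/8}$ (Proposition~\ref{prop:finite}), so it has no
proof that works over every field.

\medskip
These are statements about exact moments. They give neither a faster algorithm nor
a sample complexity bound. The number of bits is determined up to a constant
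factor. We have not determined the best exponent, which lies between $4$ and $23$.

\subsection{Our techniques}

Write $d=d_{\max}$. The task is to show that deleting a set $T$ of $d$ rows never
lowers the rank of $A$, unless $T$ contains the whole support of a topic. A union
bound over $T$ cannot work, because exponentially many of these events can each
have probability of order $p$ (Remark~\ref{rem:union}).

\paragraph{Sorting the failures.}
Given a set $T$ that lowers the rank, let $Z$ be the set of words whose coordinate
vectors lie in $\Col(A)+\R^T$. Let $r$ be the second smallest number of words that
a topic has outside $Z$. Any two topics cover at least $d+2$ words, so two suitable
topics reveal all but $O(r)$ of the $d$ words needed to reproduce the failure.
Consequently the failures with a given $r$ have only $n^{O(r)}$ representatives,
however large $d$ is.

\paragraph{Exchanging columns for local differences.}
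For a fixed representative we bound the probability by roughly $(n^3p)^{r/4}$. Cut
the range of each weight into consecutive intervals, so that the range of a column
is cut into boxes. A hyperplane meets few of the boxes. It follows that the
difference of two points from one box, restricted to suitable coordinates, is much
more likely to lie in $\Col(A)+\R^T$ than an independent copy of a column is. We
exchange columns for such differences, in the manner of Kahn, Koml\'os and
Szemer\'edi~\cite{KKS}. All the differences are taken from one column, and they may
replace any of the columns. For this reason the argument needs no regularity or
connectivity of the graph.

\subsection{Related work}

\paragraph{Identifiability from sparsity.}
The closest work is~\cite{AHJK}; its Remark~2.2 and Theorem~3.1 give the case $p=0$
of our result. The extension to overcomplete topic models~\cite{Overcomplete}
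assumes absolutely continuous weights, and graphical criteria for sparse factor
analysis such as~\cite{Sturma} hold outside a set of measure zero. Spielman, Wang
and Wright~\cite{SWW} allow discrete weights, but their support is random and $n$
must be at least of order $k\log k$. Here the support is arbitrary, and $n$ may
equal $k+d_{\max}$.

\paragraph{Codes with a prescribed support.}
Additive expansion also characterizes the zero patterns of generator matrices of MDS
codes. The GM-MDS conjecture of Dau, Song and Yuen~\cite{DSY}, proved by
Lovett~\cite{Lovett} and by Yildiz and Hassibi~\cite{YH}, states that each such
pattern can be realized over every field of size at least $n+k-1$. Those weights
come from Reed--Solomon codes. The theorem does not concern independent weights, nor
the uniqueness of the sparsest codewords. Karingula and Lovett~\cite{KL} observed
that random matrices of small integers are MDS, in contrast with random matrices
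over small fields. Their matrices have no prescribed zeros, so that each minor
vanishes with exponentially small probability and a union bound applies. We show
that the contrast persists for every feasible pattern and every real alphabet of
large enough polynomial size.

\paragraph{Singularity of random matrices.}
The exchange argument originates in~\cite{KKS} and was developed by Tao and
Vu~\cite{TV} and by Bourgain, Vu and Wood~\cite{BVW}. Exponential rank bounds under
a fixed bound on the atoms are given in~\cite{Polavarapu}. Bounds that improve with
the size of an integer alphabet are given in~\cite{VWW,KL}. Shkredov and
Shparlinski~\cite{SS} count singular matrices over arbitrary real alphabets, using
the decomposition of a Cartesian product into boxes from Solymosi and de
Zeeuw~\cite{SdZ}. We use the same decomposition. These singularity bounds do not
cover arbitrary zero patterns, and we prove the estimate that we need directly.

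\section{Model and conditions for identifiability}

\paragraph{Notation.}
Put $[n]=\{1,\dots,n\}$, and let $e_i$ be the $i$-th coordinate vector. The support
of a vector $v$ is $\supp(v)$, and $\|v\|_0=|\supp(v)|$. For $T\subseteq[n]$, the
space $\R^T\subseteq\R^n$ consists of the vectors supported in $T$. The matrix $A$
has entries $a_{ij}$, columns $a_1,\dots,a_k$ and column span $\Col(A)$.

\subsection{Topic models under expansion}

A \emph{graph} $\G$ on $k\ge2$ topics and $n$ words assigns to each topic $j$ a
nonempty set $\N_j\subseteq[n]$. Write $\N(S)=\bigcup_{j\in S}\N_j$ and
$d_{\max}=\max_j|\N_j|$. The graph of a matrix $A$ has $\N_j=\supp(a_j)$.

In the model of~\cite{AHJK}, the observations $x_1,x_2,\ldots\in\R^n$ are
independent given a hidden vector $h\in\R^k$, and each has conditional mean $Ah$.
Thus
\[
\Pairs:=\E[x_1x_2^\top]=A\,\E[hh^\top]A^\top .
\]
In a topic model, $h$ and the columns of $A$ are probability vectors, and $x_t$ is
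the indicator vector of the $t$-th word of a document. In a general linear model the
entries may have either sign. The hypotheses of~\cite{AHJK} are as follows.

\begin{condition}[Non-degeneracy]\label{c:nondeg}
Both $A$ and $\E[hh^\top]$ have rank $k$.
\end{condition}

\begin{condition}[Expansion]\label{c:exp}
$|\N(S)|\ge|S|+d_{\max}$ for every $S\subseteq[k]$ with $|S|\ge2$.
\end{condition}

\begin{condition}[Parameter genericity]\label{c:gen}
$\|Av\|_0>|\N(\supp(v))|-\|v\|_0$ whenever $\|v\|_0\ge2$.
\end{condition}

A graph that satisfies Condition~\ref{c:exp} is called \emph{expanding}.
Condition~\ref{c:nondeg} gives $\Col(\Pairs)=\Col(A)$. The other two conditions
together imply the first property below.

\begin{definition}
A matrix $A$ with nonzero columns is \emph{separated} if $\|Av\|_0>d_{\max}$
whenever $\|v\|_0\ge2$.

A matrix $A$ of rank $k$ with an expanding graph is \emph{ambiguous} if some
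$A'\in\R^{n\times k}$ has an expanding graph, the same $d_{\max}$ and the same
column span, but is not obtained by permuting and rescaling the columns of $A$.
\end{definition}

A separated matrix has rank $k$ and can be read off from its span. Indeed,
$d_{\max}$ is the least $d$ for which the vectors of $\Col(A)$ with at most $d$
nonzero entries span $\Col(A)$, and these vectors are exactly the multiples of the
columns. In particular, a separated matrix is not ambiguous. If $A$ is ambiguous,
then $A'=AQ$ for an invertible $Q$, and $h'=Q^{-1}h$ satisfies $A'h'=Ah$. The two
linear models then cannot be told apart.

\subsection{Weights with limited randomness}

\begin{definition}
A random matrix $A$ is \emph{$p$-generic on $\G$} if $a_{ij}=0$ for $i\notin\N_j$,
and the \emph{weights} $a_{ij}$, $i\in\N_j$, are independent real random variables
with $\P(a_{ij}=x)\le p$ for all $x\in\R$.
\end{definition}

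The weights may have different distributions. For example, one may start with any
matrix supported on $\G$ and add to each weight an independent uniform element of
$\{\epsilon/H,2\epsilon/H,\dots,\epsilon\}$, which gives $p=1/H$. Rescaling the
columns affects neither separation nor ambiguity. Positive weights can therefore be
normalized afterwards to form a topic model.

\section{Identifiability result}

We state the main theorem with a parameter $d$ that need not equal $d_{\max}$.

\begin{theorem}[Polynomially many values suffice]\label{thm:main}
Let $d\ge1$ be an integer, and let $\G$ satisfy
\begin{equation}\label{eq:exp}
|\N(S)|\ge|S|+d\qquad\text{for all }S\subseteq[k]\text{ with }|S|\ge2 .
\end{equation}
Let $A$ be $p$-generic on $\G$. With probability at least $1-n^{23}p$, all weights
are nonzero and $\|Av\|_0>d$ for every $v\in\R^k$ with $\|v\|_0\ge2$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Taking $d=d_{\max}$ gives the following.

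\begin{corollary}[Identifiability]\label{cor:id}
If $\G$ is expanding and $A$ is $p$-generic on $\G$, then $A$ is separated with
probability at least $1-n^{23}p$. On this event $\Pairs$ determines the columns of
$A$ up to order and scale, for every law of $h$ with $\E[hh^\top]$ nonsingular. In
particular, $\G$ is the graph of a separated matrix with weights in
$\{1,\dots,2n^{23}\}$.
\end{corollary}

\begin{remark}[Bayesian networks and hierarchical models]
The identifiability statements in Theorems~4.1 and~5.5 of~\cite{AHJK} use
Condition~\ref{c:gen} only to show that the coefficient matrices are separated.
They therefore hold for $p$-generic weights, with their other hypotheses unchanged,
outside an event of probability at most $n^{23}p$ for each coefficient matrix.
\end{remark}

By Hall's theorem, the graph of a matrix whose $k\times k$ minors are all nonzero
must satisfy the hypothesis of the next corollary.

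\begin{corollary}[Random MDS matrices with prescribed zeros]
Let $n>k$, and suppose that $|\N(S)|\ge|S|+n-k$ for every nonempty $S\subseteq[k]$.
If $A$ is $p$-generic on $\G$, then all its $k\times k$ minors are nonzero with
probability at least $1-n^{23}p$.
\end{corollary}

To see this, take $d=n-k$. On the event of Theorem~\ref{thm:main}, single columns
also have more than $n-k$ nonzero entries. So $Av$ has fewer than $k$ zeros for
every $v\ne0$.

\section{Lower bounds}

\subsection{Two families of expanding graphs}\label{sec:graphs}

\paragraph{Graphs with a common core.}
The graph $\mathcal C_k$ has $k$ \emph{private} words and $k$ \emph{common} words.
Topic $j$ uses the $j$-th private word and all common words except the $j$-th. Thus
$n=2k$, $d_{\max}=k$, and $|\N(S)|=|S|+k$ for $|S|\ge2$. Because of the private
words, every choice of nonzero weights has rank $k$.

\paragraph{Doubled trees and cycles.}
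Let $\Gamma$ be a tree with $k\ge2$ edges or a cycle with $k\ge4$ edges. Replace
each vertex $x$ by a block $B_x$ of two words. Each edge $xy$ becomes a topic with
support $B_x\cup B_y$, so $d_{\max}=4$. An acyclic set $S$ of at least two edges has
$|\N(S)|\ge2|S|+2\ge|S|+4$, and the full cycle has $2k\ge k+4$ words. Hence the
doubled graph is expanding. On a doubled tree, every choice of nonzero weights has
rank $k$: if $v\ne0$, then $Av$ is nonzero on the block of any leaf of the forest
$\supp(v)$.

\subsection{Polynomially many values are necessary}

For an integer $H\ge1$, let $\X_H=\{2^{u/H}:u\in[H]\}\subset(1,2]$. Independent
uniform weights from $\X_H$ are $(1/H)$-generic.

\begin{theorem}[Ambiguous models]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Let $m\ge2$ and $n=4m$. On $\mathcal C_{2m}$, independent uniform weights
from $\X_H$ give an ambiguous matrix with probability at least
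$\min\bigl\{\frac12,\binom m2^2/(6H)\bigr\}$.
\item[(b)] On the doubled star with $k$ edges, where $n=2k+2$, every matrix whose
weights are nonzero and take fewer than $\sqrt k$ distinct values is ambiguous.
\item[(c)] For each $m\ge1$ there is a doubled tree with $n=4m+4$ words and the
following property. Draw independent uniform weights from $\X_H$, and scale each
column to have sum one. With probability at least $1-2H/m$, the resulting $A$ is
ambiguous through a matrix $A'$ whose columns are also probability vectors. On this
event there are topic models with matrices $A$ and $A'$, both satisfying
Condition~\ref{c:nondeg}, that have the same distribution of documents of every
length.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By part~(a) and Corollary~\ref{cor:id},
the number of bits per weight that guarantees separation with probability $2/3$ on
all expanding graphs lies between $4\log_2n-O(1)$ and $23\log_2n+O(1)$. Part~(b)
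shows that the order $\log n$ cannot be lowered even by choosing the weights with
care.

\subsection{Limits of other approaches}

\begin{theorem}[Parameter genericity takes $\Theta(n)$ bits]\label{thm:generic}
On every expanding graph, a $p$-generic matrix satisfies Condition~\ref{c:gen} with
probability at least $1-4^nkp$. For all large even $k$, on the doubled cycle with
$n=2k$ words, there is a $2^{-n/4}$-generic matrix with identically distributed
weights in $[1,2]$ that violates Condition~\ref{c:gen} with probability at least
$2/3$.
\end{theorem}

The proof is in Appendix~\ref{app:generic}. By Corollary~\ref{cor:id}, the same
random matrix is separated with probability $1-2^{-\Omega(n)}$.

\begin{proposition}[Finite fields]\label{prop:finite}
Let $m\ge4$ be even and $n=4m$. Give $\mathcal C_{2m}$ independent uniform weights
from $\mathbb F_q$. With probability at least $1-(m+1)^2q2^{-m}$, some
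$v\in\mathbb F_q^{2m}$ has $\|v\|_0\ge2$ and $\|Av\|_0\le d_{\max}=2m$.
\end{proposition}

The proof is in Appendix~\ref{app:finite}.

\begin{remark}[The union bound]\label{rem:union}
Take $k$ private words and $d=k+2$ common words. Topics $1$ and $2$ both use the
first two private words and omit two common words each. Every other topic uses its
own private word and omits one common word. No common word is omitted twice. This
graph is expanding, with $d_{\max}=d$ and $n=k+d$. With weights from $\X_H$, the
first two rows are proportional with probability at least $2/(3H)$, as computed in
Appendix~\ref{app:lower}. In that case, deleting any $d$ other rows lowers the rank.
So the expected number of sets whose deletion lowers the rank is at least
$2^{\Omega(n)}/H$.
\end{remark}

\appendix

\section{Proof of the theorems}

We use the Schwartz--Zippel lemma in the following form. If the pattern of an
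$\ell\times\ell$ submatrix of a $p$-generic matrix contains a perfect matching, then
the submatrix is singular with probability at most $\ell p$. To see this, put the
matching on the diagonal. If one leading minor is nonzero, then the next vanishes
for exactly one value of the new diagonal entry.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We may assume $0<p\le n^{-23}$, since the case $p=0$ follows by letting $p\to0$.
By~\eqref{eq:exp}, $n\ge k+d\ge3$. For a set $T\subseteq[n]$ and a subspace
$W\subseteq\R^n$, put
\[
W_T=\Col(A)+\R^T,\qquad Z(W)=\{i\in[n]:e_i\in W\}.
\]
Call $T$ \emph{deficient} if $\dim W_T<k+|T|$. Equivalently,
$\supp(Av)\subseteq T$ for some $v\ne0$. Call $T$ \emph{admissible} if $|T|=d$ and
$T$ contains no $\N_j$. Admissibility depends only on the graph.

If $T$ is admissible, then $|\N(S)\setminus T|\ge|S|$ for all $S$, including
singletons. By Hall's theorem the topics can be matched to words outside $T$. Hence
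\begin{equation}\label{eq:sz}
\P(T\text{ is deficient})\le kp\qquad\text{for every admissible }T.
\end{equation}
The next lemma gives a much better bound for failures in which all topics but one
keep many words outside $Z(W_T)$.

\begin{lemma}\label{lem:exchange}
Let $A$ be $p$-generic on any graph. Fix $T\subseteq[n]$, $j_0\in[k]$ and an integer
$s\ge1$. Let $E(j_0,T,s)$ be the event that $T$ is deficient, that
$a_{j_0}\notin\R^T$, and that
\[
|\N_j\setminus Z(W_T)|\ge2s\qquad\text{for all }j\ne j_0 .
\]
Then $\P(E(j_0,T,s))\le2n\,(8n^3p)^{s/2}$.
\end{lemma}

Lemma~\ref{lem:exchange} is proved in Appendix~\ref{app:exchange}. We also need two
deterministic claims. Both rest on a consequence of~\eqref{eq:exp} for $|S|=2$:
\begin{equation}\label{eq:one}
\text{a set of $d+1$ words contains $\N_j$ for at most one $j$.}
\end{equation}

\begin{claim}\label{cl:reduce}
If all weights are nonzero and no admissible set is deficient, then $\|Av\|_0>d$
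whenever $\|v\|_0\ge2$.
\end{claim}

\begin{proof}
Suppose that $\|v\|_0\ge2$ and $\supp(Av)\subseteq T_0$ with $|T_0|=d$. Then $T_0$
is deficient, so it contains some $\N_j$. Choose $i_0\in\N_j$ and $i_1\notin T_0$.
By~\eqref{eq:one}, the set $T=(T_0\cup\{i_1\})\setminus\{i_0\}$ is admissible. The
vector
\[
v'=v-\frac{(Av)_{i_0}}{a_{i_0j}}\,e_j
\]
is nonzero, and $\supp(Av')\subseteq T_0\setminus\{i_0\}\subseteq T$. So $T$ is
deficient, a contradiction.
\end{proof}

We now define the representatives. By~\eqref{eq:one}, every set $R$ of $d+1$ words
has an admissible subset. Fix one and call it $\tau(R)$. If $R$ is itself
admissible, put $\tau(R)=R$. For each ordered pair $j_0\ne j_1$, fix a set
$P_{j_0j_1}\subseteq\N_{j_0}\cup\N_{j_1}$ of size $d+2$. For $r\ge1$, let $\F_r$
consist of all pairs $(j_0,\tau(R))$ such that $R$ is admissible or has size $d+1$,
and
\[
|P_{j_0j_1}\setminus R|\le2r\qquad\text{for some }j_1\ne j_0 .
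\]
The family $\F_r$ does not depend on the weights. Since $|R|<|P_{j_0j_1}|$, we also
have $|R\setminus P_{j_0j_1}|\le2r-1$. So $R$ differs from $P_{j_0j_1}$ in at most
$4r-1$ elements. Using
$\sum_{i\le b}\binom ni\le(n/2)^b(1+2/n)^n\le8(n/2)^b$, we get
\begin{equation}\label{eq:count}
|\F_r|\le8k^2(n/2)^{4r-1}\le16^{1-r}n^{4r+1}.
\end{equation}

\begin{claim}\label{cl:represent}
Suppose that all weights are nonzero and that some admissible set is deficient. Then
either $T$ is deficient for some $(j_0,T)\in\F_5$, or $E(j_0,T,s)$ occurs for some
$s\ge3$ and some $(j_0,T)\in\F_{2s+1}$.
\end{claim}

\begin{proof}
Among the deficient admissible sets, choose $T_*$ with $\dim W_{T_*}$ as small as
possible. Write $W=W_{T_*}$ and $Z=Z(W)$, so that $T_*\subseteq Z$. Every admissible
$T\subseteq Z$ has $W_T\subseteq W$. Such a $T$ is therefore deficient, and
minimality gives $W_T=W$.

Order the topics by increasing $|\N_j\setminus Z|$. Let $j_0$ and $j_1$ be the first
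two, and put $r_0=|\N_{j_1}\setminus Z|$ and $P=P_{j_0j_1}$. Then
$|P\setminus Z|\le2r_0$. If $Z=T_*$, let $R=T_*$. Otherwise let $R$ be a subset of
$Z$ of size $d+1$ with as many elements of $P$ as possible. In either case,
$R\supseteq P\cap Z$ or $|P\setminus R|=1$. Therefore $T=\tau(R)$ satisfies
\[
W_T=W,\qquad (j_0,T)\in\F_r\quad\text{for every }r\ge\max\{r_0,1\}.
\]
If $r_0\le5$, the first alternative holds. Otherwise take
$s=\lfloor r_0/2\rfloor\ge3$. Then $(j_0,T)\in\F_{2s+1}$, and
$|\N_j\setminus Z|\ge r_0\ge2s$ for every $j\ne j_0$. Also $a_{j_0}\notin\R^T$,
because $T$ is admissible and the weights are nonzero. So $E(j_0,T,s)$ occurs.
\end{proof}

We can now bound the probability that the conclusion of the theorem fails. Some
weight vanishes with probability at most $n^2p$. By~\eqref{eq:sz}
and~\eqref{eq:count}, the first alternative of Claim~\ref{cl:represent} has
probability at most $n^{22}p$. By~\eqref{eq:count} and Lemma~\ref{lem:exchange}, the
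second alternative with a given $s\ge3$ has probability at most
\[
256^{-s}n^{8s+5}\cdot2n(8n^3p)^{s/2}
\le2\cdot4^{-s}\,n^6(n^{19}p)^{s/2}
\le2\cdot4^{-s}(n^{23}p)^{s/2}
\le2\cdot4^{-s}n^{23}p .
\]
Here we used $n^6\le n^{2s}$ and $n^{23}p\le1$. By Claim~\ref{cl:reduce}, the total
failure probability is at most
\[
n^2p+n^{22}p+\tfrac1{24}n^{23}p\le n^{23}p .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Part (a).}
Let $k=2m$. The first $m$ common words and the last $m$ topics form an $m\times m$
block with no prescribed zeros. A $2\times2$ minor of this block vanishes exactly
when the exponents of its entries satisfy $u_1+u_2=u_3+u_4$. This equation has
$(2H^3+H)/3$ solutions in $[H]^4$, so its probability $\beta$ is at least $2/(3H)$.

Let $\Xi$ count the vanishing $2\times2$ minors of the block, and let
$\mu=\E\,\Xi=\binom m2^2\beta$. Given two different minors, the second has an entry
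that the first does not. Both therefore vanish with probability at most
$\beta/H\le\frac32\beta^2$. By the Cauchy--Schwarz inequality,
\[
\P(\Xi>0)\ge\frac{\mu^2}{\mu+\frac32\mu^2}
\ge\min\Bigl\{\frac12,\frac\mu4\Bigr\}
\ge\min\Bigl\{\frac12,\frac1{6H}\binom m2^2\Bigr\}.
\]

Suppose that a minor in columns $j$ and $j'$ vanishes. For some $\lambda\ne0$, the
vector $g=a_{j'}-\lambda a_j$ is zero on two common words. It uses exactly two
private words, so $\|g\|_0\le k$ and $g$ is not a multiple of a column of $A$. Form
$A'$ by replacing $a_{j'}$ with $g$. This preserves the span and the maximum degree.

It remains to check expansion for a set $S$ of at least two columns that includes
$g$. If $S$ includes $a_j$, it covers the same words as it did before the
replacement. If not, it covers $|S|+1$ private words and at least $k-1$ common
words. In both cases it covers at least $|S|+k$ words, so $A$ is ambiguous.

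\paragraph{Part (b).}
We use the pigeonhole argument of~\cite[Claim~1.4]{KL}. There are fewer than $k$
possible pairs of weights on the central block, so two columns $a_j$ and $a_{j'}$
agree there. Their difference has as its support the union of their two leaf blocks.
Replacing $a_{j'}$ with this difference preserves the span. It detaches one leaf
from the center and attaches it to the other leaf, which gives a different doubled
tree. So $A$ is ambiguous.

\paragraph{Part (c).}
Let $\Gamma$ consist of an edge $xy$ with $m$ leaves attached to each of $x$ and
$y$, so that $k=2m+1$. Let $c$ be the column of $xy$. For each edge at $x$, consider
the ratio of its two weights on $B_x$. These ratios are independent and identically
distributed, and they take $2H-1$ values, with probabilities $\theta_i$ say. The
probability that no leaf edge at $x$ has the same ratio as $c$ is
\[
\sum_i\theta_i(1-\theta_i)^m\le\frac{2H-1}{em}\le\frac Hm .
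\]
The same holds at $y$. So, with probability at least $1-2H/m$, there are leaf edges
$xx'$ and $yy'$ whose columns $a$ and $b$ are proportional to $c$ on $B_x$ and on
$B_y$ respectively. For suitable $\alpha,\beta>0$, the vector
$g=\alpha a+\beta b-c$ is then positive on $B_{x'}\cup B_{y'}$ and zero elsewhere.
Form $A'$ by replacing $a$ with $g/\|g\|_1$. This preserves the span and replaces
the edge $xx'$ by $x'y'$, which gives another doubled tree.

The convex hulls of the columns of $A$ and of $A'$ are $(k-1)$-dimensional simplices
with the same affine hull. They share the facet spanned by the unchanged columns,
and they lie on the same side of it because $\alpha>0$. Their intersection therefore
has nonempty relative interior. Draw $w$ uniformly from the intersection, and define
$h$ and $h'$ by $Ah=A'h'=w$. Both have densities on the probability simplex, so
Condition~\ref{c:nondeg} holds for both. In either model, the words of a document
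are independent draws from $w$. \qed

\subsection{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

There are at most $4^n$ square submatrices. With probability at least $1-4^nkp$, all
those whose pattern has a perfect matching are nonsingular. In particular, all
weights are then nonzero. Suppose that on this event Condition~\ref{c:gen} fails at
a vector $v$ with support $S$. Then $Av$ vanishes on a set $R\subseteq\N(S)$ of size
$|S|$. Take a minimal nonempty $R'\subseteq R$ whose set $S'$ of neighbors in $S$
satisfies $|S'|\le|R'|$. Every word of $R$ has a neighbor in $S$, so minimality
gives $|S'|=|R'|$ and Hall's condition. Thus the submatrix on $R'\times S'$ has a
perfect matching. It also annihilates the restriction of $v$ to $S'$, a
contradiction. This proves the first statement.

For the second, let $M=2^k$ and $a_{ij}=2^{u_{ij}/M}$, where the $u_{ij}$ are
independent $\mathrm{Binomial}(M,\frac12)$ variables. Every atom has mass at most
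$M^{-1/2}=2^{-n/4}$. Number the blocks cyclically, so that the words of $B_j$ belong
to topics $j-1$ and $j$. A \emph{selection} consists of one word $i_j\in B_j$ for
each $j$. Call it \emph{balanced} if
\[
\sum_{j=1}^k(u_{i_j,j-1}-u_{i_j,j})=0 .
\]
Since $k$ is even, for a balanced selection the cyclic system
$a_{i_j,j-1}v_{j-1}+a_{i_j,j}v_j=0$, $j\in[k]$, has a solution with no zero
coordinate. This solution has $\|Av\|_0\le n-k$ and violates Condition~\ref{c:gen}.

A sum of $\ell\ge1$ of the independent differences above has its largest atom at
zero, of mass
\[
\beta_\ell=\binom{2\ell M}{\ell M}4^{-\ell M}=(1+o(1))(\pi\ell M)^{-1/2},
\]
uniformly in $\ell$ as $k\to\infty$. Let $\Xi$ count the balanced selections. Then
$\E\,\Xi=2^k\beta_k\to\infty$. Two selections that differ in $\ell\ge1$ blocks are
both balanced with probability at most $\beta_k\beta_\ell$, as one sees by
conditioning on the rows of the first. Hence
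\[
\frac{\E\,\Xi^2}{(\E\,\Xi)^2}
\le\frac1{2^k\beta_k}+(1+o(1))\sum_{\ell=1}^k2^{-k}\binom k\ell\sqrt{k/\ell}
=\sqrt2+o(1),
\]
by concentration of the binomial distribution. Therefore
$\P(\Xi>0)\ge1/\sqrt2-o(1)$, which exceeds $2/3$ for large $k$. \qed

\section{Proof of Lemma~\ref{lem:exchange}}\label{app:exchange}

We may assume that $p>0$. We may also assume that $s\le n$, since otherwise the
event is empty, and that $2skp\le1$, since otherwise the bound exceeds one. Put
\[
L=\lfloor(2skp)^{-1/2}\rfloor,\qquad K=2skL,\qquad H=KL .
\]
Then $Hp\le1$ and $1/L\le(8skp)^{1/2}$.

\paragraph{Reduction to finite alphabets.}
Let $F$ be the distribution function of a weight, and let $Q$ be its quantile
function. The weight has the law of $Q(U+V/H)$, where $U$ is uniform on $(0,1/H)$
and $V$ is independent and uniform on $\{0,\dots,H-1\}$. Suppose that
$Q(z)=Q(z+1/H)=x$. Then $F(x-)\le z$ and $z+1/H\le F(x)$. Since $p\le1/H$, the point
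$x$ must be an atom of mass exactly $1/H$, and $z=F(x-)$. This happens for only
finitely many $z$. So the $H$ values $Q(U+i/H)$ are almost surely distinct.

Represent all weights in this way, independently, and condition on the variables
$U$. It then suffices to prove the bound when each weight is uniform on its own set
of exactly $H$ real numbers.

\paragraph{Local differences.}
Split the alphabet of each weight into $K$ \emph{groups} of $L$ consecutive values.
For $j\in[k]$ and $J\subseteq\N_j$ with $|J|=s$, define a random vector
$Y^{j,J}\in\R^J$ as follows. Independently for each $i\in J$, choose a uniform group
of the alphabet of $a_{ij}$, draw two independent uniform elements from it, and let
$Y^{j,J}_i$ be their difference.

The coordinates of $Y^{j,J}$ in $J$ are independent and have atoms of mass at most
$1/L$. A vector in a subspace of $\R^J$ of dimension $t$ is determined by $t$ fixed
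coordinates. So, as observed by Odlyzko~\cite{Odlyzko}, every subspace
$W\subseteq\R^n$ satisfies
\begin{equation}\label{eq:odlyzko}
\P(Y^{j,J}\in W)\le L^{\dim(W\cap\R^J)-s}.
\end{equation}

\begin{claim}\label{cl:gain}
Let $W\subseteq\R^n$ be a fixed subspace. Let $J_1$ and $J_2$ be disjoint subsets of
$\N_j\setminus Z(W)$ of size $s$. Then
\[
\P(a_j\in W)\le\frac sK\max_{J\in\{J_1,J_2\}}\P(Y^{j,J}\in W).
\]
\end{claim}

\begin{proof}
Let $J\in\{J_1,J_2\}$, and let $X_J\in\R^J$ be the restriction of $a_j$ to $J$. The
groups partition the range of $X_J$ into $K^s$ equally likely boxes. Since $J$ is
disjoint from $Z(W)$, some vector $u\perp W$ has a nonzero coordinate in $J$. Number
the groups of coordinate $i$ in increasing order if $u_i\ge0$, and in decreasing
order otherwise. The boxes are now indexed by $c\in[K]^s$.

Every value of $\langle u,x\rangle$ on box $c$ is strictly smaller than every value
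on box $c+(1,\dots,1)$. The function $\langle u,x\rangle$ is constant on each coset
$C$ of $W$, so $C$ meets at most one box on each diagonal of $[K]^s$. There are
$K^s-(K-1)^s\le sK^{s-1}$ diagonals. Let $f_c(C)$ be the fraction of box $c$ that
lies in $C$. The Cauchy--Schwarz inequality gives
\[
\P(X_J\in C)^2=\Bigl(K^{-s}\sum_cf_c(C)\Bigr)^2
\le\frac sK\cdot K^{-s}\sum_cf_c(C)^2 .
\]
Now $Y^{j,J}$ is the difference of two independent uniform points of a uniform box.
It lies in $W$ exactly when these points lie in the same coset. Summing over cosets,
we obtain
\begin{equation}\label{eq:collision}
\sum_C\P(X_J\in C)^2\le\frac sK\,\P(Y^{j,J}\in W).
\end{equation}

Finally, condition on the part $z$ of $a_j$ outside $J_1\cup J_2$. The conditional
probability that $a_j\in W$ is
\[
\sum_C\P(X_{J_1}\in C)\,\P(X_{J_2}\in-C-z).
\]
The map $C\mapsto-C-z$ permutes the cosets. So the claim follows from the
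Cauchy--Schwarz inequality and~\eqref{eq:collision}.
\end{proof}

\paragraph{Types of subspaces.}
Condition on a value of $a_{j_0}$ outside $\R^T$, and put $W_0=\R^T+\R a_{j_0}$. Let
$\mathcal W$ be the finite set of possible values $W$ of $W_T$ for which
\[
\dim(W/W_0)\le k-2
\qquad\text{and}\qquad
|\N_j\setminus Z(W)|\ge2s\ \text{ for all }j\ne j_0 .
\]
The event $E(j_0,T,s)$ is the event $W_T\in\mathcal W$.

For each $W\in\mathcal W$, choose $j\ne j_0$ and $J\subseteq\N_j\setminus Z(W)$ with
$|J|=s$ so as to maximize $\P(Y^{j,J}\in W)$. Call the maximum $\sigma_W$. It is
positive, because $Y^{j,J}$ can be zero. Claim~\ref{cl:gain} gives
\begin{equation}\label{eq:columns}
\P(a_l\in W)\le s\sigma_W/K\qquad\text{for every }l\ne j_0 .
\end{equation}
Let $t$ be the least nonnegative integer such that
\begin{equation}\label{eq:level}
\sigma_W\le2L^{t+1-s}.
\end{equation}
Then $t\le s-1$, and if $t\ge1$ we have $L^{t-s}<\sigma_W/2$. Call $(j,J,t)$ the
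\emph{type} of $W$. Note that $J\cap T=\emptyset$, since $T\subseteq Z(W)$.

\paragraph{The exchange.}
Fix a type $(j,J,t)$. Let $Y_1,\dots,Y_t$ be independent copies of $Y^{j,J}$,
independent of $A$. For $W$ of this type, let $G_W$ be the event that
$Y_1,\dots,Y_t$ lie in $W$ and are linearly independent modulo $W_0$.

For $\ell\le t$, the space $W_0+\spn(Y_1,\dots,Y_{\ell-1})$ has dimension at most
$\ell$ modulo $\R^T$. It therefore meets $\R^J$ in dimension at most $t$.
By~\eqref{eq:odlyzko}, the conditional probability that $Y_\ell$ lies in $W$ but not
in this space is at least $\sigma_W-L^{t-s}\ge\sigma_W/2$. Thus
\begin{equation}\label{eq:good}
\P(G_W)\ge(\sigma_W/2)^t ,
\end{equation}
and this also holds for $t=0$.

For a set $I\subseteq[k]\setminus\{j_0\}$ of size $t+1$, define the random space
\[
V_I=W_0+\spn(Y_1,\dots,Y_t)+\spn(a_l:l\notin I).
\]
Suppose that $G_W$ occurs and that $W_T=W$. The $k-1$ columns other than $a_{j_0}$
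span $W/W_0$, which has dimension at most $k-2$. So at most $k-2-t$ of them are
needed to extend $Y_1,\dots,Y_t$ to a basis of $W/W_0$. At least $t+1$ are left
over. Hence there is a set $I$ with $V_I=W$ and with $a_l\in W$ for all $l\in I$.

The event $G_W$ is independent of $A$. The columns indexed by $I$ are independent of
one another and of $V_I$. By~\eqref{eq:columns} and~\eqref{eq:good},
\[
(\sigma_W/2)^t\,\P(W_T=W)\le(s\sigma_W/K)^{t+1}\sum_I\P(V_I=W).
\]
Divide by $(\sigma_W/2)^t$, and use~\eqref{eq:level} and $K=2skL$. This gives
\[
\P(W_T=W)\le\Bigl(\frac{2sL}K\Bigr)^{t+1}L^{-s}\sum_I\P(V_I=W)
=k^{-(t+1)}L^{-s}\sum_I\P(V_I=W).
\]
For fixed $I$, the events $V_I=W$ are disjoint as $W$ varies. There are at most
$k^{t+1}/(t+1)!$ sets $I$. So the probability that $W_T$ lies in $\mathcal W$ and
has type $(j,J,t)$ is at most $L^{-s}/(t+1)!$. Summing over types,
\[
\P(W_T\in\mathcal W)\le(e-1)\,k\binom nsL^{-s}
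\le2n\,\frac{n^s}{s!}\,(8snp)^{s/2}
\le2n\,(8n^3p)^{s/2},
\]
where the last step uses $s^s\le(s!)^2$. The bound does not depend on the values on
which we conditioned, so the lemma follows. \qed

\section{Proof of Proposition~\ref{prop:finite}}\label{app:finite}

Let $B$ be the block formed by the first $m$ common words and the last $m$ topics.
It is uniform in $\mathbb F_q^{m\times m}$. Put $s=m/2$. Let $\Xi$ count, up to
scaling, the vectors $v\in\mathbb F_q^m$ such that $\|v\|_0=s$ and $Bv$ has exactly
$s$ zeros. Extend such a vector by zeros on the other topics. Then $Av$ uses at most
$s$ private words and at most $2m-s$ common words, so $\|Av\|_0\le2m$.

For $v\ne0$ the vector $Bv$ is uniform. Therefore
\[
\E\,\Xi=\binom ms(q-1)^{s-1}\cdot\binom ms\frac{(q-1)^{m-s}}{q^m}
=\frac1q\binom ms^2\Bigl(1-\frac1q\Bigr)^{m-1}
\ge\frac{2^m}{(m+1)^2q}.
\]
If $v$ and $v'$ are not proportional, then $Bv$ and $Bv'$ are independent. So $\Xi$
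is a sum of pairwise independent indicators, and Chebyshev's inequality gives
$\P(\Xi=0)\le1/\E\,\Xi$. \qed

\end{document}
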